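# Guarantees and Limits of Loss Penalization for the Contingency-Constrained Optimal Power Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract—** Penalizing line losses often drives the semidefinite programming (SDP) relaxation of security-constrained optimal power flow (SCOPF) to a feasible, nearly optimal point. This paper gives a condition on the problem data under which suitable penalties are certain to exist, on networks that may be meshed, lossy and congested. The condition involves a number η, formed from the flat-start sensitivities of the network and the electrical diameter of the bags of a tree decomposition. Suppose that η and the voltage band are small and that some operating point meets the limits with margin δ ≥ 6η. Then there are line weights for which every solution of the penalized relaxation has rank one. Up to an arbitrarily small tolerance, its excess cost is at most 6η/δ times the cost of securing that margin. The weights come from a fixed-point argument, but one explicit convex program achieves the same guarantee. The margin requirement is necessary in the worst case, up to an absolute constant. Every uniform penalty can fail even when the requirement holds.

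## I. INTRODUCTION

The SDP relaxation of optimal power flow (OPF) yields a global optimum whenever it has a rank-1 solution [2], [3]. One congested line in a three-bus network can destroy this property [4]. No remedy can be expected to work on all instances, since feasibility is NP-hard even on trees [5].

Building on the reactive power penalty of [6], Madani, Ashraphijuo and Lavaei [1] proposed adding the losses of selected "problematic" lines to the objective of the relaxation. They obtained feasible points within 1% of the optimum on systems with about 3000 buses. They also reported that a uniform penalty on all lines succeeded on each of their test cases. Their choice of lines and coefficients is heuristic, as is the reweighting method of [7]. The experiments in [8] show that penalization can fail and that good coefficients vary from case to case.

The available theory covers other situations. A loss-like objective recovers solutions of the power flow equations near a nominal point [9]. A proximal penalty gives a rank-1 solution when it is centered near a regular feasible point [10]. For radial networks, modified limits can make the relaxation exact [11], [12]. On meshed networks, however, tightness on each line does not imply feasibility [3], [14]. Convex restrictions [13] certify feasible points by a different method. To our knowledge, no earlier result guarantees from the data that a loss penalty gives a feasible, near-global solution of a meshed problem with binding line limits.

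This paper proves three results.

1. Under a smallness condition on the network (Assumption 1) and a margin condition, suitable line weights exist (Theorem 1).
2. Under the same assumptions, moving the loss terms into the constraints gives one convex program of polynomial size whose solutions are all feasible and near-global. It needs no initial point (Theorem 2).
3. If the margin is smaller by an absolute constant factor, all weights may fail. If the margin is ample, all *uniform* weights may still fail (Theorem 3).

In [1], the number of buses in a bag bounds the rank. Here the *voltage drop across a bag* governs the success of penalization. The assumptions place no separate limit on the number of buses, the number of contingencies, the treewidth, or the total phase difference across the network.

Two limitations should be stated. We do not show that the weights of Theorem 1 can be computed in polynomial time; Theorem 2 is the constructive result. Also, our constants are conservative, and we do not claim that the benchmarks of [1] satisfy Assumption 1.

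*Notations:* Inequalities and absolute values of real vectors and matrices are entrywise. For a matrix, $\|\cdot\|$ is the largest absolute row sum. The all-ones vector is $\mathbf 1$, and $(\cdot)^*$ is the conjugate transpose.

## II. PROBLEM FORMULATION

We use the model of [1]. There are $n$ buses and contingencies $r=0,\dots,c$, each of which is assumed to leave the network connected. A line $e=(l,m)$ has a series admittance $y_e\neq0$ and a finite rating $S_{e;\max}>0$. For the voltage vector $V$ of one contingency, put $W=VV^*$. The flow from $l$ toward $m$ is
$$S_{lm}=y_e^*(W_{ll}-W_{lm}).$$
The generation at a bus is its load plus its outgoing flows.

**SCOPF problem:** Minimize a sum $f$ of finite convex functions of the individual active generations, subject to:

- two-sided limits on active generation, reactive generation and $W_{kk}$;
- the ratings $|S_{lm}|,|S_{ml}|\le S_{e;\max}$, and angle limits of at most $90^\circ$;
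- limits on the change of generation and of $W_{kk}$ from the base case.

Lower and upper limits may coincide. The optimal value is denoted by $f_{\rm opt}$.

### A. Penalized relaxation

The SDP relaxation replaces $W^{(r)}=V^{(r)}V^{(r)*}$ by $W^{(r)}\succeq0$. We write $W$ for the whole family of blocks and say that it has rank one if each block does. The feasible rank-1 families are exactly the feasible points of SCOPF. Copies of a line in different contingencies are treated as different lines. Define
$$\ell_e(W)=W_{ll}+W_{mm}-2\,\mathrm{Re}\,W_{lm}.$$
The apparent power loss on $e$ is $|y_e|\ell_e(W)$.

**Penalized relaxation:** Given weights $w_e\ge0$, minimize
$$f+\sum_e w_e|y_e|\,\ell_e(W)\tag{1}$$
over the feasible set of the SDP relaxation.

Total reactive generation equals a constant plus $\sum_e(-\mathrm{Im}\,y_e)\ell_e$. Hence, for inductive lines, (1) includes both penalty terms of [1].

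### B. Controls and margin

Put $d_e=S_{e;\max}/|y_e|$, which is roughly the largest permitted voltage drop on $e$. Fix $\nu>0$ such that the voltage limits imply $|W_{kk}-1|\le\nu$. Define the normalized flow
$$F_{lm}(W)=(W_{ll}-W_{lm})/d_e,$$
so that the rating reads $|F_{lm}|\le1$. The vector $q(W)$ of *monitored quantities* lists the real and imaginary parts of all $F_{lm}$ and $F_{ml}$, together with all $W_{kk}/\nu$.

For each contingency, choose $2n-1$ *controls* $u(W)$, each a real linear function of the net injections and the entries $W_{kk}$. The usual division into PQ, PV and reference buses is one such choice, and a distributed slack is another.

Every quantity in SCOPF is an affine function of $(u,q)$. Fix such expressions, writing each control in terms of $u$ alone. The limits and the cost can then be evaluated at any pair $(u,q)$, whether or not it comes from a matrix $W$.

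For a vector $\rho\ge0$, call $(u,q)$ *$\rho$-feasible* if $(u,q+\xi)$ satisfies all limits whenever $|\xi|\le\rho$. Let $\bar f(u,q,\rho)$ be the sum, over the terms of $f$, of their maxima on this box.

**Definition 1 (Margin).** An instance has margin $\delta>0$ if there is a rank-1 family $W^\circ\succeq0$ for which $(u(W^\circ),q(W^\circ))$ is $\delta\mathbf 1$-feasible. We write $f^\circ=\bar f(u(W^\circ),q(W^\circ),\delta\mathbf 1)$.

Limits on controls need no slack. Thus fixed loads, fixed voltage set points and preventive equalities among controls are allowed. The point $W^\circ$ need not be known.

### C. Network constants

**Definition 2 (Bag diameter).** Give each line $e$ the length $d_e$. Let $\Lambda\ge\max_e d_e$ be such that the network of each contingency has a tree decomposition in which any two buses of a bag are at distance at most $\Lambda$ in that network.

This is a weighted form of the tree-length of [15]. The bags may have any cardinality.

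Let $\mathcal T=\{a\mathbf 1^*+\mathbf 1a^*:a\in\mathbb C^n\}$, a real space of dimension $2n-1$. We assume that, in each contingency, $u$ is injective on $\mathcal T$. This says that the flat-start Jacobian is nonsingular. For a Hermitian $X$, put $\tilde X=X-T$, where $T\in\mathcal T$ satisfies $u(T)=u(X)$.

Orient each line $e=(l,m)$. Let $R_e$ and $I_e$ be the Hermitian matrices supported on $(l,m)$ and $(m,l)$ whose $(l,m)$ entries are $-1/2$ and $\mathrm i$, respectively. They represent an extra loss and a phase shift on $e$. Define
$$A_{je}=d_e^2\,|q_j(\tilde R_e)|,\qquad B_{je}=d_e\,|q_j(\tilde I_e)|,$$
$$\eta=3\|A\|+70\Lambda\|B\|.\tag{2}$$
These matrices, and those built from them below, are block diagonal over the contingencies. Their norms are therefore maxima over the contingencies, not sums.

**Assumption 1.** $\nu\le1/10$, $\ \nu\|B\|\le1/50$ and $\eta\le1/50$.

We study three questions:

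- Do weights exist for which (1) gives a feasible, near-global solution?
- Can such a solution be found without searching for the weights?
- Are the margin and the freedom to weight lines differently both needed?

## III. LOSSES AND RANK-1 SOLUTIONS

The relaxation can violate the angle condition around a cycle. We first show that it must incur extra losses to do so. We then compare a relaxed solution with a true operating point that has the same controls. Lemmas 1 and 2 concern one contingency.

### A. Phase errors on a tree decomposition

The first lemma is a discrete form of the classical bound of area by energy. Its proof uses the layering partition of [15], [16] with a random offset, as in [17].

**Lemma 1.** *There is a matrix $\Gamma\ge0$, indexed by lines and computable in polynomial time from the lengths and $\Lambda$, such that $\|\Gamma\|\le35$ and the following holds. For every $\Xi\succeq0$, with $E_e=\ell_e(\Xi)/d_e^2$, there is $\Phi\in\mathbb R^n$ satisfying*
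$$|\mathrm{Im}\,\Xi_{lm}-\Phi_l+\Phi_m|\le\Lambda d_e(\Gamma E)_e\quad\text{for every line }e=(l,m).\tag{3}$$

*Proof.* Write $\Xi_{ab}=\langle\zeta_a,\zeta_b\rangle$ and $\omega(a,b)=\mathrm{Im}\,\Xi_{ab}$. Then
$$[a,b,c]:=\omega(a,b)+\omega(b,c)+\omega(c,a)=\mathrm{Im}\langle\zeta_b-\zeta_a,\zeta_c-\zeta_a\rangle .$$
If a path of length $D$ joins $a$ to $b$, the Cauchy–Schwarz inequality gives $\|\zeta_b-\zeta_a\|^2\le D\sum d_eE_e$, summed over the path. Hence, if paths of lengths $D$ and $D'$ join $a$ to $b$ and to $c$,
$$|[a,b,c]|\le DD'\times(\text{a convex combination of the }E_e).\tag{4}$$
The coefficients depend only on the two paths.

Let $\varrho(k)$ be the distance from bus 1 to bus $k$. Choose $t$ uniformly in $[0,\Lambda)$, and give bus $k$ the level $\lfloor(\varrho(k)+t)/\Lambda\rfloor$. Put two buses of level $i$ in the same *cell* if they are joined by a path whose buses all have level at least $i$.

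Each cell has diameter at most $5\Lambda$. To see this, take such a path between $k$ and $k'$, together with shortest paths from bus 1 to $k$ and to $k'$. The three paths intersect pairwise, so some bag meets all of them, by the Helly property of subtrees. Every bus of this bag has $\varrho\ge(i-1)\Lambda-t$, while $\varrho(k),\varrho(k')<(i+1)\Lambda-t$. The bag thus meets the two shortest paths within distance $2\Lambda$ of $k$ and of $k'$, which proves the bound.

There is one cell of level 0. For a cell of level $i\ge1$, all neighbors of level $i-1$ lie in a single cell, its parent. Each line lies within a cell or joins a cell to its parent. The latter has probability at most $d_e/\Lambda$.

Choose a center in each cell. Define $\Phi_k$ by summing $\omega$ along the sequence that goes from $k$ to the center of its cell and then through the centers of the successive ancestors.

If $e$ lies in a cell with center $o$, the expression inside the absolute value in (3) is $[l,m,o]$. Then (4) applies with $DD'\le5\Lambda d_e$.

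Otherwise, let $l$ lie in the cell with center $o$ and $m$ in its parent, with center $o'$. The expression is now $[m,o',l]+[l,o',o]$. The two factors in (4) are at most $5\Lambda d_e$ and $30\Lambda^2$.

Averaging $\Phi$ and these bounds over $t$ gives (3) with row sums at most $5+30$. At most $n+1$ different layerings occur. □

### B. Comparison at equal controls

Let $J$ be the 0–1 matrix whose row $e=(l,m)$ selects $\mathrm{Re}\,F_{lm}$, $\mathrm{Im}\,F_{lm}$ and $W_{ll}/\nu$ from $q$. Define
$$Z=5\big(A+(\nu+\Lambda)B\big)J,\qquad K=(I-Z)^{-1}(1.2A+\Lambda B\Gamma),\qquad H=(0.8I-5JK)^{-1}.$$
Assumption 1 gives $\|Z\|\le15(\eta/3+1/50)<1/2$. By the Neumann series,
$$K\ge0,\qquad\|K\|\le\eta,\qquad H\ge I,\qquad\|H\|\le2.\tag{5}$$

Define the *aggregated losses*
$$h(W)=H\lambda(W),\qquad\lambda_e(W)=\ell_e(W)/d_e^2 .$$
They are linear in $W$ and nonnegative when $W\succeq0$. At a feasible point of SCOPF we have $\lambda_e=|F_{lm}|^2/W_{ll}\le1/0.9$. Therefore
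$$h(W)<3\cdot\mathbf 1\quad\text{at every feasible point of SCOPF.}\tag{6}$$

Let $\Omega$ be the compact set of $V\in\mathbb C^n$ with $|F_{lm}(VV^*)|\le2$ on all lines and $\big||V_k|^2-1\big|\le2\nu$ at all buses.

**Lemma 2.** *Let Assumption 1 hold, and let $V\in\Omega$.*

*i) The derivative of the map $V\mapsto u(VV^*)$ is surjective at $V$.*

*ii) If $W\succeq0$ and $u(W)=u(VV^*)$, then $\Delta=h(W)-h(VV^*)$ satisfies*
$$\Delta\ge0,\qquad|q(W)-q(VV^*)|\le K\Delta.\tag{7}$$
*Moreover, $\Delta=0$ only if $W$ is a multiple of $VV^*$.*

*Proof.* Let $X$ be Hermitian with $u(X)=0$, and let $\Phi\in\mathbb R^n$. Set
$$\Xi_{ab}=\frac{X_{ab}}{V_aV_b^*},\qquad E_e=\frac{\ell_e(\Xi)}{d_e^2},\qquad\chi_e=\frac{\mathrm{Im}\,\Xi_{lm}-\Phi_l+\Phi_m}{d_e},\qquad z=J|q(X)|.$$

Consider a line $e=(l,m)$, and put $\tau=1-V_m/V_l$. Since $|V_k|^2\in[0.8,1.2]$, we have $|\tau|\le2.5d_e$. Direct expansion gives
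$$\ell_e(X)=|V_m|^2\ell_e(\Xi)+2\,\mathrm{Re}\big(\tau d_eF_{lm}(X)\big)-|\tau|^2X_{ll},$$
and hence
$$\big|\lambda_e(X)-|V_m|^2E_e\big|\le5z_e.\tag{8}$$

Next, $G=V_lV_m^*$ satisfies $|G|\ge0.8$, $|\mathrm{Im}\,G|\le2d_e$ and $|G-1|\le2(\nu+d_e)$. Since $X_{lm}-\Xi_{lm}=(X_{ll}-d_eF_{lm}(X))(1-1/G)$,
$$|\mathrm{Im}\,X_{lm}-\mathrm{Im}\,\Xi_{lm}|\le5(\nu+\Lambda)d_ez_e.\tag{9}$$

Let $T\in\mathcal T$ be given by $a_k=X_{kk}/2+\mathrm i\Phi_k$. On the diagonal and on all lines, $X$ agrees with
$$T+\sum_e\ell_e(X)R_e+\sum_e(\mathrm{Im}\,X_{lm}-\Phi_l+\Phi_m)I_e .$$
The maps $u$ and $q$ involve only those entries. Also $\tilde X=X$ and $\tilde T=0$. Thus (8) and (9) yield
$$|q(X)|\le A\big(1.2|E|+5z\big)+B\big(|\chi|+5(\nu+\Lambda)z\big),$$
and so
$$|q(X)|\le(I-Z)^{-1}\big(1.2A|E|+B|\chi|\big).\tag{10}$$

For Part (i), suppose that $X=bV^*+Vb^*$ satisfies $u(X)=0$. Put $b'_k=b_k/V_k$ and take $\Phi=\mathrm{Im}\,b'$. Then $E=\chi=0$, so $q(X)=0$ by (10). It follows that $\mathrm{Re}\,b'=0$ and, by connectedness, that $\mathrm{Im}\,b'$ is constant. Hence $X=0$. The matrices $bV^*+Vb^*$ form a space of dimension $2n-1$, which $u$ therefore maps onto $\mathbb R^{2n-1}$.

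For Part (ii), take $X=W-VV^*$. The matrix $\Xi+\mathbf 1\mathbf 1^*$ is positive semidefinite, and it has the same $E$ and the same imaginary part as $\Xi$. Hence $E\ge0$, and Lemma 1 provides $\Phi$ with $|\chi|\le\Lambda\Gamma E$. Now (10) gives $|q(X)|\le KE$, and (8) gives
$$\lambda(X)\ge(0.8I-5JK)E .$$
Multiplying by $H\ge0$ shows that $\Delta\ge E$, which proves (7). If $\Delta=0$, then $E=0$. All Gram vectors of $\Xi+\mathbf 1\mathbf 1^*$ then coincide, so $W$ is a multiple of $VV^*$. □

Let $\mathcal W$ be the feasible set of the SDP relaxation with the added linear constraints $h(W)\le3\cdot\mathbf 1$. Let $f_{\rm lb}$ be the minimum of $f$ over $\mathcal W$. By (6), $f_{\rm lb}\le f_{\rm opt}$.

**Lemma 3.** *Let Assumption 1 hold, and let SCOPF be feasible. For every $W\in\mathcal W$ there is a rank-1 family $\hat W\succeq0$ such that*
$$u(\hat W)=u(W),\qquad\Delta:=h(W)-h(\hat W)\ge0,\qquad|q(W)-q(\hat W)|\le K\Delta .$$
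*If $\Delta=0$, then $W$ has rank one.*

*Proof.* Take a feasible rank-1 family $W_0$, and put $W_t=(1-t)W_0+tW\in\mathcal W$. Fix a contingency. Let $\mathcal I$ be the set of $t\in[0,1]$ such that $u(VV^*)=u(W_t)$ for some $V\in\Omega$. This set contains 0, and it is closed because $\Omega$ is compact.

If $t\in\mathcal I$, then (5) and (7) give
$$|q(VV^*)-q(W_t)|\le Kh(W_t)\le0.06\cdot\mathbf 1 .$$
Since $W_t$ satisfies the ratings and the voltage limits, $V$ is interior to $\Omega$. By Lemma 2(i), $\mathcal I$ is open in $[0,1]$. Thus $1\in\mathcal I$, and Lemma 2(ii) completes the proof. □

The point $\hat W$ solves the AC power flow equations, but it may violate a limit slightly. The next section removes this defect.

## IV. RECOVERY OF A NEAR-GLOBAL SOLUTION

### A. Existence of penalty weights

A line should be penalized according to the prices of the limits that its losses can help to evade. Those prices depend in turn on the penalty, which leads to a fixed-point problem.

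**Theorem 1.** *Let Assumption 1 hold, and let the instance have margin $\delta\ge6\eta$. For every $\varepsilon>0$ there are weights $w_e>0$ such that every solution $W$ of the penalized relaxation (1) has rank one and satisfies*
$$f(W)-f_{\rm lb}\le\frac{6\eta}{\delta}\,(f^\circ-f_{\rm lb})+\varepsilon.\tag{11}$$
*The same inequality holds with $f_{\rm opt}$ in place of $f_{\rm lb}$.*

*Proof.* Let $\varphi(u,q)$ equal the cost when all limits hold, and $+\infty$ otherwise. Fix a vector $\beta>0$, indexed by lines, whose entries sum to $\varepsilon/6$. For a vector $\mu$ indexed like $q$, define
$$\pi(\mu)=K^{T}|\mu|+\beta,$$
$$p_\mu(\xi)=\inf\big\{\varphi(u(W),q(W)+\xi)+\pi(\mu)^Th(W):\ W\succeq0,\ h(W)\le3\cdot\mathbf 1\big\}.$$
The function $p_\mu$ is convex. When finite, the infimum is attained, because the limits bound the diagonal of $W$.

By (5), $\mathbf 1^T\pi(\mu)\le\eta\|\mu\|_1+\varepsilon/6$. Evaluating at $W^\circ$, we obtain
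$$p_\mu(\xi)\le f^\circ+3\eta\|\mu\|_1+\varepsilon/2\qquad\text{whenever }\|\xi\|_\infty\le\delta .$$
Also $p_\mu(0)\ge f_{\rm lb}$. Hence the subdifferential $\partial p_\mu(0)$ is nonempty, compact and convex, and each of its elements $\mu'$ satisfies
$$\delta\|\mu'\|_1\le f^\circ-f_{\rm lb}+3\eta\|\mu\|_1+\varepsilon/2 .$$
The map $\mu\mapsto\partial p_\mu(0)$ therefore sends the $\ell_1$-ball of radius
$$R=\frac{f^\circ-f_{\rm lb}+\varepsilon/2}{\delta-3\eta}$$
into itself. Its graph is closed, since the domain of $p_\mu$ does not depend on $\mu$ and $p_\mu(\xi)$ is Lipschitz in $\mu$. By Kakutani's theorem [19], a closed-graph map from a nonempty compact convex set to its nonempty convex subsets has a fixed point. So there is $\mu\in\partial p_\mu(0)$ with $\|\mu\|_1\le R$.

Write $\pi=\pi(\mu)$, and set
$$w_e=\frac{(H^T\pi)_e}{|y_e|\,d_e^2}>0.\tag{12}$$
The penalty in (1) is then $\pi^Th(W)$.

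Let $W$ attain $p_\mu(0)$. Take $\hat W$ and $\Delta$ from Lemma 3, and put $\xi=q(W)-q(\hat W)$. Evaluating $p_\mu(\xi)$ at $\hat W$ and using the subgradient inequality gives
$$p_\mu(0)-\pi^T\Delta\ \ge\ p_\mu(\xi)\ \ge\ p_\mu(0)+\mu^T\xi\ \ge\ p_\mu(0)-|\mu|^TK\Delta .$$
Thus $\beta^T\Delta\le0$, so $\Delta=0$. Every family attaining $p_\mu(0)$ therefore has rank one.

By (6), the added constraints $h\le3\cdot\mathbf 1$ are inactive at $W$. By convexity, $W$ solves (1), and the optimal value of (1) is $p_\mu(0)$. If $W'$ is another solution of (1), then $(1-t)W+tW'$ attains $p_\mu(0)$ for small $t>0$, so it has rank one. The blocks of $W'$ are nonzero and positive semidefinite, so they too have rank one.

Finally, evaluating $p_\mu(0)$ at a minimizer of $f$ over $\mathcal W$ gives
$$f(W')\le p_\mu(0)\le f_{\rm lb}+3\eta R+\varepsilon/2 .$$
This implies (11), since $3\eta/(\delta-3\eta)\le6\eta/\delta\le1$. The resulting upper bound on $f(W')$ is nondecreasing in $f_{\rm lb}$, which gives the last assertion. □

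In (12), $\mu$ is the vector of prices of the monitored quantities, so the formula gives a quantitative meaning to the problematic lines of [1]. A contingency whose prices vanish receives only the arbitrarily small weights that come from $\beta$.

### B. A convex program without tuning

The prices need not be known if each limit is charged directly for the losses that can distort it. The idea of modifying limits to obtain exactness is due, for radial networks, to [11] and [12].

**Loss-corrected relaxation:** Fix $\beta>0$ with entries summing to $\varepsilon/3$. Minimize
$$\bar f\big(u(W),q(W),Kh(W)\big)+\beta^Th(W)\tag{13}$$
over all $W\succeq0$ such that $h(W)\le3\cdot\mathbf 1$ and $(u(W),q(W))$ is $Kh(W)$-feasible.

This program is convex. Indeed, the points of the box are $q(W)+\mathrm{diag}(s)Kh(W)$ with $|s|\le\mathbf 1$, and each is affine in $W$. Every limit or cost term involves either one affine form or at most three monitored quantities. The program therefore has polynomial size. Apart from $W\succeq0$, it involves only diagonal and line entries, so the bag decomposition of [1] applies to it.

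**Theorem 2.** *Let Assumption 1 hold, and let the instance have margin $\delta\ge3\eta$. Then the loss-corrected relaxation has a solution. Every solution $W$ has rank one, is feasible for SCOPF, and satisfies*
$$f(W)-f_{\rm lb}\le\frac{3\eta}{\delta}\,(f^\circ-f_{\rm lb})+\varepsilon .$$

*Proof.* Let $W_{\rm lb}$ minimize $f$ over $\mathcal W$. Put $t=3\eta/\delta$ and $W_t=(1-t)W_{\rm lb}+tW^\circ$. Then $Kh(W_t)\le t\delta\mathbf 1$. Each point of the box around $W_t$ is a convex combination, with weights $1-t$ and $t$, of the point given by $W_{\rm lb}$ and a point of the $\delta$-box around $W^\circ$. Hence $W_t$ is feasible for (13), with objective at most $(1-t)f_{\rm lb}+tf^\circ+\varepsilon$. Compactness gives a solution, and the cost bound follows.

Let $W$ be any solution. It lies in $\mathcal W$, so Lemma 3 gives $\hat W$ with the same controls and
$$|q(\hat W)-q(W)|+Kh(\hat W)\le Kh(W).$$
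The box of $\hat W$ is thus contained in the box of $W$. Consequently $\hat W$ is feasible for (13), and its objective is smaller by at least $\beta^T\Delta$. Hence $\Delta=0$, and $W$ has rank one. □

The next corollary describes the assumptions in three settings. For a lossless inductive network, let $\Pi_{je}$ be the angle across line $j$ in the DC model when the power $|y_e|$ is injected at one end of $e$ and withdrawn at the other. Put
$$\kappa=\max_j\sum_e|\Pi_{je}|\,d_e/d_j ,$$
where the maximum also runs over contingencies. This is a weighted norm of the cutset projection of [18].

**Corollary 1.**

*i) If each contingency leaves a radial network, then $B=0$, so $\eta$ does not depend on $\Lambda$.*

*ii) Suppose that all lines are lossless and inductive and that all voltage magnitudes are fixed at 1. Take as controls all $W_{kk}$ and all active injections but one. Then $\eta\le142\,\kappa\Lambda$. Theorems 1 and 2 apply to every such instance with a margin $\delta\le1$ satisfying $\kappa\Lambda\le10^{-4}\delta$.*

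*iii) Fix a network with nonsingular flat-start Jacobians, and fix $\delta>0$. Multiply all ratings and $\nu$ by $t$. For all sufficiently small $t$, Theorems 1 and 2 apply to every instance with these data and margin $\delta$, whatever its loads, costs and other limits.*

*Proof.* (i) On a tree, $I_e$ agrees on the diagonal and on all lines with an element of $\mathcal T$.

(ii) Here $u(R_e)=0$, so $\|A\|=\max_e d_e/2\le\Lambda/2$. The matrix $\tilde I_e$ is purely imaginary, and its line entries are $\mathrm i$ times column $e$ of $I-\Pi$. Hence $\|B\|\le1+\kappa$. Since $\Pi$ is a nonzero projection, $\kappa\ge1$, and the bound on $\eta$ follows. Finally, $\nu$ can be taken arbitrarily small without affecting $A$ or $B$.

(iii) The scaling multiplies $A$ and $\Lambda$ by $t$ and leaves $B$ unchanged. □

## V. LIMITS OF LOSS PENALIZATION

**Theorem 3.** *There is an absolute constant $c_0>0$ such that each of the following occurs with arbitrarily small $\eta$. The instances are OPF problems with no contingencies, on networks of treewidth 2, and they satisfy Assumption 1.*

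*i) The instance has margin $\delta\ge c_0\eta$, but no weights $w\ge0$ give (1) a rank-1 solution. In addition, $\max_e d_e/\delta$ can be made arbitrarily small.*

*ii) The instance has margin $1/40$, so that Theorem 1 applies, but no uniform weights give (1) a rank-1 solution. Moreover, the value of the unpenalized relaxation is at most $f_{\rm opt}/5$.*

*Proof.* **Construction.** Take integers $M$ and $D$ with $1\le D\le M/10$, and a small number $\Theta\le1/100$. Put $\theta=\Theta/M$. Join four buses $1,2,3,4$ by five paths of lossless inductive lines:

- *long arms* from 1 to 2 and from 3 to 4, each with $M+D$ lines;
- *short arms* from 1 to 3 and from 2 to 4, each with $M$ lines;
- a *bridge* from 2 to 3, with $M$ lines.

A generator with output $p\in[0,10\theta]$ and cost $p$ is connected to bus 1 by a *feeder* of $N\ge0$ such lines. Lines outside the bridge have susceptance 1 and rating $10\theta$. All voltage magnitudes are fixed at 1. Bus 4 is the reference bus and has zero cost. Its limits, the reactive limits and the angle limits are loose. We use the controls of Corollary 1(ii).

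Define
$$g(x)=M\arcsin(x+\theta)-(M+D)\arcsin x,\qquad\psi^*=g(2\theta).$$
For $|x|\le10\theta$ we have $g'(x)\le121M\theta^2-D\le-D/2$. Also $0.69\Theta\le g(3\theta)\le\psi^*\le1.01\Theta$.

Give the bridge lines a sufficiently small susceptance $b$, and ratings with $d_e=2\sin(\psi^*/2M)$. The total angle $\psi$ across the bridge is then limited by $|\psi|\le\psi^*$. Bus 2 injects, and bus 3 withdraws, the fixed power $s=\theta+b\sin(\psi^*/M)$. All remaining active injections are zero.

**Constants.** Put the five paths in one bag and each feeder line in its own bag. This gives $\Lambda=24\Theta$.

In the DC flow defining column $e$ of $\Pi$, all angles lie in an interval of length at most 1. Lines in series carry equal flows, so $|\Pi_{je}|\le1/(M-1)$ for distinct lines $j,e$ of the five paths. These paths have at most $5.2M$ lines, whose lengths differ by a factor less than 15. A feeder line interacts only with itself. Hence $\kappa\le90$, and Corollary 1(ii) gives $\eta=O(\Theta)$.

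**Feasible points.** The ratings keep the total angle around every cycle below $2\pi$, so the angle differences around each cycle sum to zero. Put $\sigma=s-b\sin(\psi/M)\ge\theta$.

Let the long arms 1–2 and 3–4 carry $x$ and $x'$. By power balance, the short arms 2–4 and 1–3 carry $x+\sigma$ and $x'+\sigma$. The two cycle equations are
$$\psi=M\arcsin(x'+\sigma)-(M+D)\arcsin x=M\arcsin(x+\sigma)-(M+D)\arcsin x' .$$
Monotonicity forces $x=x'$. Then $g(x)\le\psi\le g(2\theta)$, so every feasible point has
$$x\ge2\theta,\qquad p=2x+\sigma .$$
The optimum is $x=2\theta$, $\sigma=\theta$, with $f_{\rm opt}=5\theta$.

For $x=3\theta$ and small $b$, the implicit function theorem gives a solution with $\psi$ close to $g(3\theta)\le\psi^*-D\theta/2$. At this point $|F|\le1-0.4D/M$ on the bridge and $|F|\le0.72$ elsewhere. The instance therefore has margin $\delta=D/(4M)$.

**A better relaxed point.** Given any feasible point, we construct a relaxed point with the same bridge entries. Its active flow is zero on the long arms and $\sigma$ on the short arms and the feeder. Each long arm must then span the angle
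$$\gamma=M\arcsin\sigma-\psi$$
while carrying no active power. From
$$\arcsin x\le\arcsin(x+\sigma)-\arcsin\sigma\le(1+100\theta^2)x$$
we get $0\le\gamma\le1.1Dx$.

Put $L=M+D$ and $\omega=e^{2\pi\mathrm i/L}$. Choose $\rho\in[0,1]$ so that $z=1-\rho+\rho\omega$ has argument $\gamma/L$. Then $\gamma/L\ge\rho\sin(2\pi/L)\ge4\rho/L$, so $\rho\le\gamma/4$. Along each long arm use, up to a common phase, the unit Gram vectors
$$v_j=e^{-\mathrm ij\gamma/L}\big(\sqrt{1-\rho},\ \sqrt\rho\,\omega^j\big),\qquad j=0,\dots,L .$$
Consecutive inner products equal the real number $|z|$, and $v_L=e^{-\mathrm i\gamma}v_0$. Give every other bus the multiple of $v_0$ with the required phase.

On the long arms,
$$\ell_e=2(1-|z|)\le2\rho|1-\omega|^2\le22Dx/M^2 .$$
The apparent flow there is $\ell_e/2$, which is within the rating. The relaxed point is thus feasible, and its cost is lower by $2x$. No loss outside the long arms has increased. On each feeder line the loss has fallen by at least $4x^2\ge8\theta x$.

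**Part (i).** Take $N=0$ and $D=\lfloor M\Theta/11\rfloor$, with $M$ large. Then $\delta\ge\Theta/88\ge c_0\eta$, and $\max_e d_e\le10\Theta/M$. The new loss on a long-arm line is at most $2\theta x\le x^2$, while the original loss was at least $x^2$. Every rank-1 feasible point is therefore beaten by a relaxed point with lower cost and no larger loss on any line.

**Part (ii).** Take $M=10$, $D=1$ and $N\ge1/\theta$. The total loss changes by at most $4.84x-8N\theta x<0$. Hence no rank-1 point is optimal under a uniform weight. Applied to the optimum, the construction gives a relaxed point of cost $\theta=f_{\rm opt}/5$. □

Part (i) shows that the margin condition in Theorem 1 cannot be weakened by more than a constant factor. It also shows that the bag diameter cannot be replaced by the largest drop on a single line.

Part (ii) covers the reactive power penalty as well, since that penalty is a uniform loss penalty on these networks. The success of uniform penalties observed in [1] therefore does not extend to all instances, even very lightly loaded ones.

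## VI. CONCLUSIONS

Loss penalization recovers a feasible, near-global solution of SCOPF when Assumption 1 holds and the margin is at least a fixed multiple of $\eta$. The optimality bound has no explicit dependence on the number of buses or contingencies, and a single convex program attains it. In the worst case, both a margin of this order and line-dependent weights are necessary. Two questions remain open. One is whether the weights of Theorem 1 can be found in polynomial time. The other is whether the constants can be reduced enough to certify standard benchmark systems.

## REFERENCES

[1] R. Madani, M. Ashraphijuo, and J. Lavaei, "Promises of conic relaxation for contingency-constrained optimal power flow problem," *IEEE Trans. Power Syst.*, vol. 31, no. 2, 2016.

[2] J. Lavaei and S. H. Low, "Zero duality gap in optimal power flow problem," *IEEE Trans. Power Syst.*, vol. 27, no. 1, 2012.

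[3] S. H. Low, "Convex relaxation of optimal power flow, Part II: Exactness," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 2, 2014.

[4] B. Lesieutre, D. Molzahn, A. Borden, and C. L. DeMarco, "Examining the limits of the application of semidefinite programming to power flow problems," in *Proc. Allerton Conf.*, 2011.

[5] K. Lehmann, A. Grastien, and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Trans. Power Syst.*, vol. 31, no. 1, 2016.

[6] R. Madani, S. Sojoudi, and J. Lavaei, "Convex relaxation for optimal power flow problem: Mesh networks," *IEEE Trans. Power Syst.*, vol. 30, no. 1, 2015.

[7] D. K. Molzahn, C. Josz, I. A. Hiskens, and P. Panciatici, "A Laplacian-based approach for finding near globally optimal solutions to OPF problems," *IEEE Trans. Power Syst.*, vol. 32, no. 1, 2017.

[8] A. Venzke, S. Chatzivasileiadis, and D. K. Molzahn, "Inexact convex relaxations for AC optimal power flow: Towards AC feasibility," *Electr. Power Syst. Res.*, vol. 187, 2020.

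[9] R. Madani, J. Lavaei, and R. Baldick, "Convexification of power flow equations in the presence of noisy measurements," *IEEE Trans. Autom. Control*, vol. 64, no. 8, 2019.

[10] R. Madani, M. Kheirandishfard, J. Lavaei, and A. Atamtürk, "Penalized semidefinite programming for quadratically-constrained quadratic optimization," *J. Global Optim.*, vol. 78, 2020.

[11] L. Gan, N. Li, U. Topcu, and S. H. Low, "Exact convex relaxation of optimal power flow in radial networks," *IEEE Trans. Autom. Control*, vol. 60, no. 1, 2015.

[12] M. Nick, R. Cherkaoui, J.-Y. Le Boudec, and M. Paolone, "An exact convex formulation of the optimal power flow in radial distribution networks including transverse components," *IEEE Trans. Autom. Control*, vol. 63, no. 3, 2018.

[13] D. Lee, H. D. Nguyen, K. Dvijotham, and K. Turitsyn, "Convex restriction of power flow feasibility sets," *IEEE Trans. Control Netw. Syst.*, vol. 6, no. 3, 2019.

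[14] G. Larroux, M. Jacobs, and M. Paolone, "On the tightness of the second-order cone relaxation of the optimal power flow with angles recovery in meshed networks," arXiv:2602.16866, 2026.

[15] Y. Dourisboure and C. Gavoille, "Tree-decompositions with bags of small diameter," *Discrete Math.*, vol. 307, 2007.

[16] V. Chepoi and F. Dragan, "A note on distance approximating trees in graphs," *European J. Combin.*, vol. 21, 2000.

[17] P. Klein, S. Plotkin, and S. Rao, "Excluded minors, network decomposition, and multicommodity flow," in *Proc. ACM STOC*, 1993.

[18] S. Jafarpour and F. Bullo, "Synchronization of Kuramoto oscillators via cutset projections," *IEEE Trans. Autom. Control*, vol. 64, no. 7, 2019.

[19] S. Kakutani, "A generalization of Brouwer's fixed point theorem," *Duke Math. J.*, vol. 8, 1941.
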